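# The Price of Myopia: Per-Round Optimal Client Selection in Heterogeneous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A common goal of active client selection in federated learning (FL) is to choose, in each round, the $C$ out of $N$ clients whose averaged update lowers the global loss the most. FedCor formulates this goal and approximates it with a Gaussian Process. We determine what happens when the goal is met exactly. On smooth convex problems, making the best selection in every round can take $2^{\Omega(N/C)}$ rounds to reach a fixed accuracy that uniform sampling reaches in $O(1)$ rounds. The bound also covers gradient alignment, forward selection and Shapley-value ranking. For clients with common curvature we prove matching upper bounds. If $C\le N/3$ and $C$ is at least polylogarithmic in $T$, the worst-case error after $T$ rounds under the best nonincreasing step sizes is
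$$\Theta\big(T^{-C/(N-C)}+(CT)^{-C/(2N-C)}\big).$$
The participation ratio therefore sets the exponent of convergence. We also show that adding one distance term to the selection criterion gives a rate independent of $N$.

## 1. Introduction

In FL, a server trains a model on data held by many clients, and only a small cohort of them uploads an update in each round [2]. When the clients are heterogeneous, some cohorts are more useful than others. Active client selection tries to exploit this.

Tang et al. [1] give this effort a precise target: select the cohort that minimizes the global loss after the current round. Their method, FedCor, predicts that loss from correlations between clients. Similar one-step objectives underlie other client and data selection methods [3, 4, 5]. The target looks safe, since from any given model the best cohort does at least as well as a random one. Research has accordingly concentrated on approximating it cheaply.

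We show that the target itself can slow training exponentially. Two observations explain why.

1. **The current loss does not see all the harm.** A cohort can push the model along a direction that is flat now and becomes costly later.
2. **Harm can be slower to undo than to cause.** Client deviations sum to zero. If $C$ clients push one way at unit speed, the others may push back at speed only $C/(N-C)$.

Our main contributions are as follows.

1. We prove lower bounds for a broad class of myopic selection rules. Their worst-case error is $\Omega(T^{-C/(N-C)})$ for cohorts of at least polylogarithmic size. They can need $2^{\Omega(N/C)}$ rounds for constant accuracy, even when $C=1$.
2. We prove matching upper bounds for the exact per-round optimum under common curvature. This determines its worst-case rate up to absolute constants.
3. We give a corrected criterion whose rate is independent of $N$ for general smooth convex clients.

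## 2. Related Work

FedCor [1] proves convergence of a proxy of its strategy under strong convexity and further assumptions. The proxy selects clients by a preconditioned inner product with the global gradient. FOLB [3] is designed around a bound on the one-round loss decrease. GLISTER [4] and GREATS [5] greedily optimize Taylor approximations of the next validation loss. Selecting the largest *local* losses is a different principle, whose guarantees contain a bias term [6, 7]. To our knowledge, no convergence lower bound was known for exact minimization of the next global loss.

The closest negative results come from other areas. Lessard et al. [8] show numerically that greedy machine teaching can be much slower than optimal teaching. Matching pursuit has worst-case exponent $0.182\ldots$ instead of $1/2$ [9]. That exponent is an absolute constant and concerns symmetric dictionaries. Our benchmark is uniform sampling, and our exponent tends to zero because the set of cohort deviations is asymmetric. General convex guarantees for greedy descent [10] involve the radius of a sublevel set, which can be much larger than the initial distance to a solution.

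We borrow three ideas. Smoothed maxima of linear functions are standard hard instances [11]. Tracking the error together with the accumulated greedy displacement goes back to DeVore and Temlyakov [12]. Anchoring at the initial point is due to Halpern [13].

## 3. Preliminary

The global loss is $L=\frac1N\sum_{k=1}^N l_k$. A *cohort* is a set of $C$ clients, where $1\le C\le N/2$. In round $t$, selecting the cohort $K$ produces
$$w^{t+1}(K)=w^t+\frac1C\sum_{k\in K}d_k^t,\qquad d_k^t=-\eta_t\nabla l_k(w^t),\qquad 0<\eta_t\le 1/M. \tag{1}$$
We write $K_t$ for the selected cohort, and
$$\Delta_t=L(w^t)-\min L,\qquad s_t=\sum_{r<t}\eta_r,\qquad \gamma=\frac{C}{N-C}\in(0,1].$$

**Assumption 1.** Each $l_k$ is convex and $M$-smooth, and $\|\nabla l_k-\nabla L\|\le\zeta$ everywhere. The loss $L$ has a minimizer $w^*$ with $\|w^0-w^*\|\le D$.

**Assumption 2 (common curvature).** Each difference $\xi_k=\nabla l_k-\nabla L$ is a constant vector.

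Assumption 2 holds, for example, in linear or logistic regression when clients share features but have different labels. Imposing it only strengthens a lower bound. We call an instance *normalized* if it satisfies both assumptions with $M=D=\zeta=1$.

Under Assumption 1, uniform sampling with a constant step $\eta$ has the standard guarantee (see Appendix B.3)
$$\frac1T\sum_{t<T}\mathbb E\,\Delta_t\le\frac{D^2}{2\eta T}+\frac{\eta\zeta^2}{2C}. \tag{2}$$
On normalized instances, the choice $\eta=\min\{1,\sqrt{C/T}\}$ makes this at most $T^{-1}+(CT)^{-1/2}$.

## 4. Methodology

Section 4.1 defines the rules we study. Sections 4.2 and 4.3 give the lower and upper bounds, Section 4.4 interprets the exponent, and Section 4.5 corrects the criterion. The theorems are proved in the appendices.

### 4.1. Problem Formulation

The target in [1, Sec. 4.1] is the *greedy rule*
$$K_t\in\operatorname*{arg\,min}_{|K|=C}L\big(w^{t+1}(K)\big). \tag{3}$$
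Our lower bounds need much less than exact minimization. Let
$$R_t=w^t+\operatorname{conv}\{0,d_1^t,\dots,d_N^t\},$$
which contains every model reachable in round $t$.

**Definition 1.** Client $k$ *dominates* client $k'$ in round $t$ if $\langle\nabla L(v),d_k^t-d_{k'}^t\rangle<0$ for all $v\in R_t$. A rule is *myopic* if, whenever it selects a client, it also selects every client that dominates it.

A myopic rule may be randomized and may use the whole history.

**Lemma 1.** The following rules are myopic under any tie-breaking.

- (a) Choose a cohort whose objective in (3) cannot be lowered by swapping one client. This includes the greedy rule.
- (b) Add clients one at a time, each time minimizing $L(w^t+\frac1C\sum_{k\in S}d_k^t)$ for the enlarged set $S$.
- (c) Take the $C$ smallest values of $\langle\nabla L(w^t),d_k^t\rangle$, or of $L(w^t+d_k^t)$.
- (d) Take the $C$ largest Shapley values of the game $V(S)=L(w^t)-L(w^t+\frac1{|S|}\sum_{k\in S}d_k^t)$, with $V(\emptyset)=0$.

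*Proof.* Suppose $k$ dominates $k'$. Let $S$ contain neither, and let $n\ge|S|+1$. Integrating $\nabla L$ along a segment in $R_t$ gives
$$L\Big(w^t+\tfrac1n\textstyle\sum_{i\in S\cup\{k\}}d_i^t\Big)<L\Big(w^t+\tfrac1n\textstyle\sum_{i\in S\cup\{k'\}}d_i^t\Big).$$
Taking $n=C$ proves (a) and (b). Taking $S=\emptyset$ and $n=1$ proves the second part of (c), and the first part is the case $v=w^t$ of Definition 1. For (d), take $n=|S|+1$. The difference of the two Shapley values is a positive combination of the numbers $V(S\cup\{k\})-V(S\cup\{k'\})$. ∎

The first rule in (c) is the proxy of [1] with the identity as preconditioner.

### 4.2. Lower Bounds for Myopic Selection

In each of the next two theorems, $c>0$ is an absolute constant, and a single instance works for all myopic rules and all step sizes in $(0,1]$. The step sizes may be chosen adaptively.

**Theorem 1.** For $4\le C\le N/2$ there is a normalized instance on which every myopic rule satisfies
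$$\Delta_T\ge c\,(1+s_T)^{-\gamma}\ge c\,(1+T)^{-C/(N-C)}\qquad\text{for all }1\le T\le\exp\big(\lfloor C/2\rfloor^{1/3}\big).$$
The same bound holds for the average $s_T^{-1}\sum_{t<T}\eta_tw^{t+1}$. It also holds when $d_k^t$ results from any number of local gradient steps whose sizes sum to $\eta_t$.

The second theorem allows small cohorts.

**Theorem 2.** For $C\ge1$ and $N\ge17C$ there is a normalized instance, of dimension at most $N/(8C)$, on which every myopic rule satisfies
$$\Delta_T\ge c\qquad\text{for all }T\le2^{N/(8C)-3}.$$

By (2), uniform sampling gets below this error in a number of rounds independent of $N$ and $C$.

### 4.3. Convergence Rate of the Greedy Rule

**Theorem 3.** Suppose Assumptions 1 and 2 hold and $\eta_t=\eta$. Every rule in Lemma 1(a), in particular the greedy rule, satisfies
$$\Delta_T\le MD^2\Big(\frac{3}{M\eta T}\Big)^{\gamma}+\frac{2M\eta^2\zeta^2T}{C}.$$

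On normalized instances, the step $\eta=\min\{1,(CT)^{1/(2+\gamma)}/T\}$ gives
$$\Delta_T\le3\,T^{-\gamma}+5\,(CT)^{-\gamma/(2+\gamma)}. \tag{4}$$
Both terms are necessary. Let $\mathcal E(T)$ be the infimum, over nonincreasing step-size schedules, of the supremum of the greedy rule's $\Delta_T$ over normalized instances and tie-breaking.

**Theorem 4.** If $2(\ln T)^3+4\le C\le N/3$, then, with absolute constants,
$$\mathcal E(T)=\Theta\big(T^{-C/(N-C)}+(CT)^{-C/(2N-C)}\big).$$

Two further conclusions follow.

- If $T^2+4\le C\le N/2$, the right side of (4) is $O(T^{-\gamma})$. By Theorem 1, the best worst-case rate over *all* myopic rules is then $\Theta(T^{-C/(N-C)})$.
- Bound (4) is at most $8T^{-\gamma/3}$. By Theorem 2, the worst-case number of greedy rounds needed for a small fixed accuracy is $2^{\Theta(N/C)}$ as $N/C\to\infty$.

### 4.4. Insights into the Exponent

Our hard loss is a smoothed maximum of linear pieces. Only pieces near the top affect its gradient. The clients that are slightly better for the top piece also raise lower pieces, and a myopic rule keeps selecting them until one of those pieces reaches the top.

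Suppose a piece reaches the top at time $s$ and height $h$. It has risen with slope $h/s$. The other clients can lower it with slope only about $\gamma h/s$. Meanwhile the next piece arrives. With closely spaced pieces the height follows $dh/ds\approx-\gamma h/s$, so $h\approx s^{-\gamma}$. Uniform sampling avoids this because its deviations have mean zero in every direction, including those that the loss does not currently see.

### 4.5. Client Selection Strategy with an Anchor

The remedy is to charge for movement in flat directions. Keep the update (1) with a constant step $\eta$, and select
$$K_t\in\operatorname*{arg\,min}_{|K|=C}\Big\{L\big(w^{t+1}(K)\big)+\frac{\|w^{t+1}(K)-w^0\|^2}{2\eta(t+1)}\Big\}. \tag{5}$$
This requires one additional number for each candidate cohort.

**Theorem 5.** Under Assumption 1 alone, rule (5) satisfies
$$\Delta_T\le\frac{D^2(2+\ln T)}{2\eta T}+\frac{\eta(1+M\eta T)\zeta^2}{2C}.$$

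For $M=D=\zeta=1$ and $\eta=\min\{1,(CT)^{1/3}/T\}$, this is $\tilde O(T^{-1}+(CT)^{-1/3})$ at every participation ratio.

## 5. Comparison under Heterogeneous Settings

Table 1 collects the worst-case bounds on normalized instances, in the parameter ranges stated above.

| Strategy | Error after $T$ rounds | Rounds for a small fixed accuracy |
|---|---|---|
| Uniform (mean over rounds) | $O(T^{-1}+(CT)^{-1/2})$ | $O(1)$ |
| Any myopic rule | $\Omega(T^{-C/(N-C)})$ | $2^{\Omega(N/C)}$ |
| Greedy rule (3) | $\Theta(T^{-C/(N-C)}+(CT)^{-C/(2N-C)})$ | $2^{\Theta(N/C)}$ |
| Anchored rule (5) | $\tilde O(T^{-1}+(CT)^{-1/3})$ | $O(1)$ |

*Table 1. Worst-case performance of the selection strategies.*

In a large population with 5% or 10% participation, no myopic rule has a worst-case exponent above $1/19$ or $1/9$, respectively. These statements are asymptotic, and our lower-bound constants are very small. They do not contradict the experiments of [1], which use 100 clients. They also concern FedCor's objective rather than its annealed Gaussian Process heuristic, which need not be myopic.

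## 6. Conclusion and Future Work

Maximizing the loss decrease in each round can be exponentially slower than sampling clients at random, and a more accurate predictor of that decrease cannot remove the problem. Under common curvature, we determined the exact worst-case cost and showed that it is governed by the participation ratio. An anchor removes the dependence on $N$.

Our upper bounds for the greedy rule use Assumption 2. We do not know whether it retains a polynomial rate for general convex clients. We also leave open its exact rate for least squares, and whether a criterion like (5) can match the $(CT)^{-1/2}$ term of uniform sampling.

## A. Theoretical Analysis of Myopic Selection

### A.1. A Family of Hard Instances

For $0\le j\le J$, fix numbers $c_j,\delta_j>0$ and a function $u_j$ on the clients with $\sum_ku_j(k)=0$. Put $\alpha_j=\sqrt{c_j\delta_j}$. For $w\in\mathbb R^{J+1}$, define the *pieces* $\phi_j(w)=\alpha_jw_j$ and the losses
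$$L(w)=\min_{\lambda\ge0}\Big\{\lambda+\frac12\sum_j\Big(w_j-\frac{\lambda}{\alpha_j}\Big)_+^2\Big\},\qquad l_k(w)=L(w)-\sum_j\frac{c_j}{\alpha_j}u_j(k)\,w_j.$$
The initial model is the coordinate vector $w^0=e_0$. Let $\lambda(w)$ be the minimizing value of $\lambda$. Piece $j$ is *active* at $w$ if $\phi_j(w)>\lambda(w)$.

**Lemma 2.**

- (i) $\min L=0$. The instance is normalized if $\sum_ju_j(k)^2c_j/\delta_j\le1$ for every $k$.
- (ii) $L(w)\ge\lambda(w)\ge\phi_j(w)-c_j\delta_j$ for every $j$.
- (iii) $\phi_j(d_k^t)=\eta_tc_j\big(u_j(k)-\delta_j\omega_{jk}\big)$ with $\omega_{jk}\in[0,1]$, also with local steps. Without local steps, $\omega_{jk}$ does not depend on $k$.
- (iv) Suppose $L>0$ on $R_t$, and $\phi_j(d_k^t)<\phi_j(d_{k'}^t)$ for every piece $j$ that is active somewhere in $R_t$. Then $k$ dominates $k'$.

*Proof.* The function $L$ is the Moreau envelope of $\max\{0,\phi_0,\dots,\phi_J\}$. It is therefore convex and 1-smooth, with $L\ge0=L(0)$ and
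$$\partial_jL(w)=(w_j-\lambda(w)/\alpha_j)_+.$$
The sum in (i) equals $\|\xi_k\|^2$, which proves (i).

At $\lambda(w)$, the right derivative in $\lambda$ is nonnegative. This says $\sum_j\partial_jL(w)/\alpha_j\le1$. Hence $0\le\alpha_j\partial_jL\le\alpha_j^2=c_j\delta_j$ everywhere, which gives (ii) and (iii).

For (iv), the gradient is nonzero on $R_t$ because $L$ is convex and exceeds its minimum there. Its coordinates are positive on active pieces and zero on the others. ∎

### A.2. Proof of Theorem 1

**Parameters.** Let $J=\lfloor C/2\rfloor-1$, and set
$$\delta_j=\frac1{40(j+1)^2},\qquad\tau_j=\kappa\,e^{(j+1)^{1/3}},\qquad\epsilon_j=\frac{\tau_{j+1}}{\tau_j}-1.$$
Here $\kappa\ge1$ is an absolute constant large enough that
$$\sum_{j=0}^\infty\frac{144(j+1)^4}{\delta_j\tau_j}\le1. \tag{6}$$
In particular $\delta_j\tau_j\ge12(j+1)^2$. By concavity of the cube root, $\epsilon_j\le\epsilon_0<0.3$. Also $\epsilon_j=O((j+1)^{-2/3})$, so $\sum_j\epsilon_j^2<\infty$. Define
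$$h_0=\frac{\delta_0}{9\tau_0},\qquad h_{j+1}=h_j(1-\gamma\epsilon_j-7\delta_j),\qquad c_j=\frac{h_j}{\tau_j}.$$
Then $\phi_0(w^0)=\alpha_0=3h_0$.

Each $z_j=\gamma\epsilon_j+7\delta_j$ is below $1/2$, so $\ln(1-z_j)\ge-z_j-z_j^2$. Also $\epsilon_j\le\ln(1+\epsilon_j)+\epsilon_j^2$. Summing over $j<i$ gives an absolute constant $c'>0$ with
$$h_i\ge c'(\tau_i/\tau_0)^{-\gamma}. \tag{7}$$

**Clients.** Fix a set $A$ of $C$ clients. Inside it, choose disjoint groups $G_0,\dots,G_J$ of sizes
$$|G_j|=\Big\lceil \frac{C}{2(j+1)(j+2)}\Big\rceil.$$
They fit because their total size is at most $C/2+J+1\le C$. With $\gamma_j=\gamma(1+\delta_j)$, set
$$u_j(k)=\begin{cases}-\gamma_j,&k\notin A,\\-\gamma_j-2\delta_j,&k\in A\setminus G_j,\\U_j,&k\in G_j,\end{cases}$$
where $U_j>0$ makes the sum zero. Since $(N-C)\gamma_j=C(1+\delta_j)$, we have $U_j\le3C/|G_j|\le12(j+1)^2$. By (6) and Lemma 2(i), the instance is normalized.

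The average of $u_j$ over $A$ is $1+\delta_j$. Over any cohort it lies between $-\gamma-3\delta_j$ and $1+3\delta_j$. Over a cohort containing $G_j$ it is at least $1+\delta_j$. Lemma 2(iii) therefore gives
$$-(\gamma+4\delta_j)c_j\eta_t\le\phi_j(w^{t+1})-\phi_j(w^t)\le(1+3\delta_j)c_j\eta_t, \tag{8}$$
$$\phi_j(w^{t+1})-\phi_j(w^t)\ge c_j\eta_t\quad\text{if }G_j\subseteq K_t. \tag{9}$$
Since $\eta_t\le1$ and $\delta_j\tau_j\ge12(j+1)^2$, every $v\in R_t$ satisfies
$$\phi_j(v)\le\phi_j(w^t)+\delta_jh_j,\qquad\lambda(v)\ge\phi_j(w^t)-2c_j\ge\phi_j(w^t)-\delta_jh_j. \tag{10}$$

**Claim.** Suppose $s_t\le\tau_J$, and let $i\ge1$ be the least index with $s_t\le\tau_i$. Then $L\ge h_i$ on $R_t$, and $G_j\subseteq K_t$ for all $j\ge i$.

We use induction on $t$. First we show
$$\phi_{i-1}(w^t)\ge h_{i-1}\big(1-(\gamma+4\delta_{i-1})\epsilon_{i-1}\big). \tag{11}$$
If $i=1$, then (8) gives $\phi_0(w^t)\ge3h_0-1.1c_0\tau_1\ge h_0$.

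If $i\ge2$, let $r\le t$ be the first index with $s_r>\tau_{i-1}$. By induction, all cohorts before round $r$ contain $G_{i-1}$. So (9) gives $\phi_{i-1}(w^r)\ge h_{i-1}$. Since $s_t-s_r\le\epsilon_{i-1}\tau_{i-1}$, inequality (8) now proves (11).

Combining (10) and (11), every $v\in R_t$ satisfies
$$\lambda(v)\ge h_{i-1}(1-\gamma\epsilon_{i-1}-3\delta_{i-1})=h_i+4\delta_{i-1}h_{i-1}\ge(1+4\delta_i)h_i.$$
Thus $L\ge h_i>0$ on $R_t$. For $j\ge i$, we have $\phi_j(w^0)=0$ and $s_t\le\tau_j$, so (8) and (10) give
$$\phi_j(v)\le(1+3\delta_j)c_js_t+\delta_jh_j\le(1+4\delta_j)h_j\le(1+4\delta_i)h_i.$$
Hence only pieces with index below $i$ can be active in $R_t$.

Take $k\in G_j$ with $j\ge i$, and $k'\notin A$. For every $m<i$ we have $u_m(k)=u_m(k')-2\delta_m$. By Lemma 2(iii) and (iv), $k$ dominates $k'$. Either $K_t=A$, or $K_t$ contains some $k'\notin A$. In both cases $k\in K_t$. This proves the claim.

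**Conclusion.** For $T$ in the stated range, $s_T\le T\le\tau_J$. Let $i$ be the index in the claim for $t=T$. Then $\tau_i/\tau_0\le1.3(1+s_T)$, so (7) gives
$$\Delta_T\ge h_i\ge \frac{c'}{1.3}(1+s_T)^{-\gamma}.$$

Now let $\bar w$ be the average in the theorem. If $i=1$, every iterate up to $T$ has $\phi_0\ge h_0$, so Lemma 2(ii) gives $L(\bar w)\ge h_0/2$. If $i\ge2$, then (9) gives $\phi_i(w^{t+1})\ge c_is_{t+1}$ for $t<T$. Therefore $\phi_i(\bar w)\ge c_is_T/2\ge h_i/2.6$, and Lemma 2(ii) gives $L(\bar w)\ge h_i/3$.

Local steps entered only through Lemma 2(iii), so they are covered as well. ∎

### A.3. Proof of Theorem 2

**Instance.** Let $J=\lfloor1/(8\gamma)\rfloor-1\ge1$. Choose disjoint groups $G_0,\dots,G_J$ of $C$ clients each, and let $G_{J+1}$ contain the remaining clients. For $k\in G_i$ put $\rho(k)=2-i/(J+1)\in[1,2]$. For $j\le J$ define
$$u_j(k)=\begin{cases}1,&k\in G_j,\\-b_j\rho(k),&k\notin G_j,\end{cases}\qquad b_j=\frac{C}{\sum_{k\notin G_j}\rho(k)}\le\gamma.$$
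Set
$$\delta_j=\frac1{8(j+1)^2},\qquad c_j=2^{-j}c_0,\qquad c_0=\frac1{8\cdot2000^2}.$$
Then $\phi_0(w^0)=2000c_0$. Since $|u_j|\le1$ and $\sum_jc_j/\delta_j\le96c_0\le1$, the instance is normalized.

Put $\theta_j=2\gamma+\delta_j$, so that $\sum_{j\le J}\theta_j\le1/2$. By Lemma 2(iii),
$$c_j\eta_t\Big(\frac{|K_t\cap G_j|}{C}-\theta_j\Big)\le\phi_j(w^{t+1})-\phi_j(w^t)\le c_j\eta_t. \tag{12}$$
Moreover, $\phi_j$ does not increase when $K_t$ avoids $G_j$.

Define $\Lambda_t=\max_j(\phi_j(w^t)-2c_j)$. On $R_t$, each piece is within $c_j$ of its value at $w^t$. Lemma 2(ii) therefore gives
$$L\ge\Lambda_t\text{ on }R_t,\qquad\phi_j(w^t)>\Lambda_t-c_j\text{ if piece $j$ is active somewhere in }R_t. \tag{13}$$

Let $t_i$ be the first round whose cohort meets a group of index greater than $i$, with $t_i=\infty$ if there is none. Define
$$m_0=1998c_0,\qquad m_{i+1}=\frac{m_i-(2i+7)c_i}{1+8\theta_i}.$$
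We have $\prod_i(1+8\theta_i)\le e^4$ and $\sum_{i\ge0}(2i+7)2^{-i}=18$. So the $m_i$ decrease, and
$$m_i\ge e^{-4}m_0-18c_0\ge18c_0.$$

**Claim.** For $0\le i\le J$:

- (a) $\Lambda_t\ge m_i$ for all $t\le t_i$;
- (b) if $t_i<\infty$, then $\phi_i(w^{t_i})\ge m_i-c_i$.

Part (a) holds for $i=0$, because all cohorts before round $t_0$ equal $G_0$ and so raise $\phi_0$.

*Part (a) implies part (b).* In round $t_i$, every piece $j>i$ has $\phi_j(w^{t_i})\le0$. By (13), it is inactive throughout $R_{t_i}$. Suppose piece $i$ is also inactive there. Every active piece $j$ then has $j<i$, so $u_j$ is strictly smaller on $G_i$ than on all later groups. By Lemma 2(iii) and (iv), each member of $G_i$ dominates each member of a later group. The cohort contains a member of a later group, so it also contains all $C$ members of $G_i$. This is impossible. Piece $i$ is thus active somewhere in $R_{t_i}$, and (13) gives (b).

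*Parts (a) and (b) for $i<J$ imply part (a) for $i+1$.* It suffices to treat $t_i<t\le t_{i+1}$. All earlier cohorts lie in $G_0\cup\dots\cup G_{i+1}$. Divide (12) by $c_j$, and sum over these groups and the earlier rounds. Writing $\Lambda_t^+=\max\{\Lambda_t,0\}$, we get
$$\frac{s_t}2\le\sum_{j\le i+1}\frac{\phi_j(w^t)}{c_j}\le\frac{4\Lambda_t^+}{c_i}+2(i+2).$$
By (b) and (12),
$$\Lambda_t\ge\phi_i(w^t)-2c_i\ge m_i-3c_i-\theta_ic_is_t.$$
Substituting the bound on $s_t$ and using $\theta_i\le1/2$ yields
$$\Lambda_t+8\theta_i\Lambda_t^+\ge m_i-(2i+7)c_i=(1+8\theta_i)m_{i+1}>0.$$
Hence $\Lambda_t\ge m_{i+1}$, and the claim follows.

**Conclusion.** By (13), $\Delta_t\ge18c_0$ for all $t\le t_J$. If $t_J$ is finite, then (b) and (12) give
$$c_0\le\phi_J(w^{t_J})\le c_Jt_J.$$
Thus $t_J\ge2^J\ge2^{N/(8C)-3}$. ∎

## B. Convergence Analysis

Throughout this appendix, $g_t=\nabla L(w^t)$ and $v^t=w^t-\eta g_t$. Since $\eta\le1/M$,
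$$L(v^t)\le L(w^t)-\frac\eta2\|g_t\|^2. \tag{14}$$

### B.1. Proof of Theorem 3

Write $\xi_K=\frac1C\sum_{k\in K}\xi_k$, so that $w^{t+1}=v^t-\eta\xi_{K_t}$. Define
$$\sigma(g)=\max_{|K|=C}\langle g,\xi_K\rangle,\qquad\nu=\frac{2M\eta^2\zeta^2}C,\qquad a_t=\Delta_t-t\nu.$$
The vectors $\xi_K$ average to zero, so $\sigma\ge0$.

**Step 1: asymmetry.** For any cohort $K$, the vector $-\gamma\xi_K$ is the average of $\xi_k$ over the complement of $K$. The complement has at least $C$ members, so this is also an average of vectors $\xi_{K'}$. Hence
$$\langle g,\xi_K\rangle\ge-\sigma(g)/\gamma. \tag{15}$$

**Step 2: descent.** Let $k\in K_{t-1}$ and $k'\notin K_{t-1}$. Swapping them would replace $w^t$ by $w^t+\frac\eta C(\xi_k-\xi_{k'})$, which cannot lower the loss. Smoothness then gives
$$\langle g_t,\xi_{k'}-\xi_k\rangle\le2M\eta\zeta^2/C.$$
Any cohort differs from $K_{t-1}$ by at most $C$ disjoint swaps. Using this and then convexity,
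$$\eta\sigma(g_t)\le\eta\langle g_t,\xi_{K_{t-1}}\rangle+\nu\le L(v^{t-1})-L(w^t)+\nu.$$
Together with (14), this gives
$$\eta\sigma(g_t)+\frac\eta2\|g_{t-1}\|^2\le a_{t-1}-a_t\qquad(t\ge1). \tag{16}$$
In particular, $a_t\le a_0\le MD^2/2$.

**Step 3: accumulated displacement.** Define
$$e_t=w^t-w^*+\eta\sum_{r<t}\xi_{K_r},\qquad\text{so that}\quad e_{t+1}=e_t-\eta g_t.$$
Convexity, (15) and (16) give
$$\langle g_t,e_t\rangle\ge\Delta_t-\frac t\gamma(a_{t-1}-a_t),$$
where the last term is absent for $t=0$. With $p_t=\Delta_t-\frac\eta2\|g_t\|^2$, it follows that
$$\frac{\|e_{t+1}\|^2-\|e_t\|^2}{2\eta}\le-p_t+\frac t\gamma(a_{t-1}-a_t).$$
By (14), $p_t\ge0$. By (16), $p_t\ge\Delta_{t+1}-\nu\ge a_{t+1}$. Sum over $0\le t\le n$, using $p_t\ge a_{t+1}$ for $t<n$ and $p_n\ge0$:
$$\sum_{t=1}^na_t\le\frac{D^2}{2\eta}+\frac1\gamma\Big(\sum_{t=0}^{n-1}a_t-na_n\Big).$$
Equivalently, for $n\ge1$,
$$a_n\le b_n:=\frac1{n+\gamma}\Big(\frac{\gamma D^2}{2\eta}+a_0+(1-\gamma)\sum_{t=1}^{n-1}a_t\Big).$$

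**Step 4: solving the recursion.** We have
$$(n+1+\gamma)b_{n+1}=(n+\gamma)b_n+(1-\gamma)a_n\le(n+1)b_n.$$
Let $n_0=\lceil1/(M\eta)\rceil$. Since $a_t\le MD^2/2$, we have $b_{n_0}\le MD^2$. For $T\ge n_0$, the inequality $1+\gamma/n\ge(1+1/n)^\gamma$ gives
$$a_T\le MD^2\prod_{n=n_0+1}^T\Big(1+\frac\gamma n\Big)^{-1}\le MD^2\Big(\frac{n_0+1}{T+1}\Big)^\gamma\le MD^2\Big(\frac3{M\eta T}\Big)^\gamma.$$
For $T<n_0$, the last expression exceeds $a_0$, so the bound holds as well. Adding $T\nu$ proves the theorem. ∎

### B.2. Proof of Theorem 4

The upper bound is (4), because $\gamma/(2+\gamma)=C/(2N-C)$. For the lower bound, fix a nonincreasing schedule and write $s=s_T$. Theorem 1 supplies an instance with $\Delta_T\ge c(1+s)^{-\gamma}$. We construct a second instance with
$$\Delta_T\ge\frac{s^2}{240\,CT}. \tag{17}$$

Put $\alpha=s/(48CT)$. Let $F$ be the Moreau envelope of $x\mapsto\alpha x_+$ on $\mathbb R$. Then $0\le F'\le\alpha$ and $F(x)\ge\alpha x-\alpha^2/2$.

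Fix a set $A$ of $C$ clients, and index the coordinates of $y\in\mathbb R^{N-C}$ by the other clients. Let $\mathbf e_k$ denote the coordinate vectors. Take $L(x,y)=F(x)+\frac12\|y\|^2$, start at the minimizer $w^0=0$, and let $l_k(w)=L(w)+\langle\xi_k,w\rangle$, where
$$\xi_k=\big(-\tfrac12,\,0\big)\quad(k\in A),\qquad\xi_k=\Big(\tfrac\gamma2,\ \tfrac12\big(\mathbf e_k-\tfrac1{N-C}\mathbf 1\big)\Big)\quad(k\notin A).$$
These vectors sum to zero and have norm at most one, so the instance is normalized.

Suppose $y^t=0$, and consider a cohort with $r\ge1$ members outside $A$. Since $\gamma\le1/2$, it lowers the next value of $F$ by at most $3\alpha\eta_tr/(4C)$ compared with $A$. Since $r\le(N-C)/2$, it raises $\frac12\|y\|^2$ from zero to
$$\frac{\eta_t^2}{8C^2}\,r\Big(1-\frac r{N-C}\Big)\ge\frac{\eta_t^2r}{16C^2}.$$
So $A$ is the unique greedy choice whenever $y^t=0$ and $\eta_t>12C\alpha=s/(4T)$. Choosing $A$ keeps $y=0$.

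The schedule is nonincreasing, so the steps larger than $s/(4T)$ come first, and all of them select $A$. The remaining steps have total size at most $s/4$. Therefore
$$x^T\ge\frac12\cdot\frac{3s}4-\frac14\cdot\frac s4-\alpha s\ge\frac s4.$$
Since $\alpha\le s/48$, this gives $\Delta_T\ge\alpha s/4-\alpha^2/2\ge\alpha s/5$, which is (17).

Finally, let $s_*=(CT)^{1/(2+\gamma)}\ge1$. If $s\ge s_*$, then (17) is at least $s_*^{-\gamma}/240$. Otherwise Theorem 1 gives at least $cs_*^{-\gamma}/2$. In both cases Theorem 1 also gives $cT^{-\gamma}/2$. ∎

### B.3. Proof of Theorem 5 and of Bound (2)

For a uniformly random cohort, $w^{t+1}(K)$ has mean $v^t$ and total variance at most $\eta^2\zeta^2/C$. Define
$$\Psi_t(w)=\eta t\,(L(w)-\min L)+\tfrac12\|w-w^0\|^2.$$
Rule (5) minimizes $\Psi_{t+1}$ over cohorts, and $\Psi_{t+1}$ is $(1+M\eta T)$-smooth for $t<T$. Comparing the minimum with the average over cohorts gives
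$$\Psi_{t+1}(w^{t+1})\le\Psi_{t+1}(v^t)+\frac{(1+M\eta T)\eta^2\zeta^2}{2C}.$$
By (14),
$$\Psi_{t+1}(v^t)-\Psi_t(w^t)\le\eta\big(\Delta_t-\langle g_t,w^t-w^0\rangle\big)-\frac{\eta^2t}2\|g_t\|^2.$$
For $t=0$, the right side is $\eta\Delta_0\le D^2/2$. For $t\ge1$, convexity bounds it by
$$\eta D\|g_t\|-\frac{\eta^2t}2\|g_t\|^2\le\frac{D^2}{2t}.$$
Sum over $t<T$, and use $\Psi_0(w^0)=0$ and $\Psi_T(w^T)\ge\eta T\Delta_T$. This proves Theorem 5.

For (2), smoothness and convexity give $\langle g_t,w^t-w^*\rangle\ge\Delta_t+\|g_t\|^2/(2M)$. Under uniform sampling, it follows that
$$\mathbb E\big[\|w^{t+1}-w^*\|^2\mid w^t\big]\le\|w^t-w^*\|^2-2\eta\Delta_t+\eta^2\zeta^2/C.$$
Taking expectations and summing over $t<T$ proves (2). ∎
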